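# RiskZero, Sharpened: Sample One More Action to Converge Exponentially Faster

Claude

*Autonomous unpublished manuscript*

## Abstract

*RiskZero* (Yassin & Wen, 2026) learns risk-sensitive policies by sampling $m$ candidate actions without replacement and updating only those. Its convergence theorem gives no rate, and its proof follows the mean update for a single candidate. We analyze the sampled update itself, at any step size. Under adequate visitation, all values converge exponentially fast if and only if $m$ exceeds the number of optimal actions wherever the choice matters. We determine the exact almost-sure exponent and give a finite-time bound. We also show that visiting each history with positive probability is insufficient once $m\ge2$, whereas self-play that explores among its own candidates needs no visitation hypothesis. The results allow stochastic dynamics and, through a known dual representation, yield policies that are optimal in true risk.

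## 1. Introduction

A planner with a small budget cannot examine every option. It examines the ones it already favors and learns about those alone. Whether this feedback leads to the best plan, and how quickly, depends on how many options it keeps in view.

*Gumbel MuZero* keeps $m$ actions in view and guarantees that an update never makes the policy worse (Danihelka et al., 2022). *RiskZero* applies this update to trajectory-level risk. Its main theorem (Yassin & Wen, 2026, Thm. 3.1) states that all values converge to their optima, provided each history has positive probability of being visited.

That theorem is qualitative and assumes deterministic dynamics. Its proof also replaces the update by a mean in which action $a$ is updated with probability $\pi(a\mid h)$ (their Lem. F.1). This describes the case $m=1$, where the mean is softmax policy gradient, whose error decays only at rate $1/t$ (Mei et al., 2020).

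We show that the algorithm behaves differently with several candidates. We prove that ❶ positive visitation probability no longer suffices for convergence. Under a corrected hypothesis, or with no visitation hypothesis when self-play explores among the candidates, we obtain ❷ almost-sure convergence with an exact exponent and a sharp threshold in $m$. We then ❸ establish convergence under much weaker schedules and show how ties can defeat it, ❹ give a finite-time bound with the sharp exponent, and ❺ transfer convergence to true risk under stochastic dynamics.

## 2. Preliminaries

As in the theorem we improve, policies are tabular and action-values are exact.

**Agent Interaction Model.** We work on a finite rooted tree of depth $H$, whose internal nodes $h\in\mathcal H$ are *histories*. History $h$ has an action set $\mathcal A_h$ of size $K_h\le K$, and action $a$ leads to each of its children $h'$ with probability $P(h'\mid h,a)>0$. Each leaf $\tau$ has a score $r(\tau)\in[0,1]$. A policy $\pi$ has values

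$$v^\pi(\tau)=r(\tau),\qquad q^\pi(h,a)=\sum_{h'}P(h'\mid h,a)v^\pi(h'),\qquad v^\pi(h)=\sum_a\pi(a\mid h)q^\pi(h,a).\tag{1}$$

Let $v^*,q^*$ be the optimal values and $\Delta(h,a)=v^*(h)-q^*(h,a)$ the gaps. Let $k_h$ be the number of optimal actions at $h$, and call $h$ *decisive* if $k_h<K_h$. We assume that some history is decisive and put
$$k^*=\max\{k_h:h\text{ decisive}\}.$$
We write $\Delta_0$ for the smallest nonzero difference between two values of $q^*$ at the same history.

**Quantifying Risk.** For a return $Z\in[0,1]$ with distribution function $F_Z$, a coherent distortion risk measure is

$$\psi[Z]=\int_0^1\big(1-g_\psi(F_Z(z))\big)\,dz,\tag{2}$$

where $g_\psi$ is concave and nondecreasing with $g_\psi(0)=0$ and $g_\psi(1)=1$. Concavity makes $\psi$ convex under mixtures. *RiskZero* is the case of (1) with deterministic $P$ and $r(\tau)=\psi[Z(\tau)]$, where $Z(\tau)$ is the random return along $\tau$. Then $v^\pi$ is the *expected risk*. The *true risk* is $\psi[Z^\pi]$, where $Z^\pi$ is the return under $\pi$.

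**Planning with Gumbel.** In round $t=0,1,\dots$, the policy $\pi_t$ is a softmax of logits $\theta$, with values $v_t,q_t$ and error $e_t=v^*-v_t$. To update $h$, we draw fresh independent standard Gumbel variables $g(a)$. The *candidates* $S$ are the $m_h=\min\{m,K_h\}$ actions with the largest $\theta(h,a)+g(a)$, and

$$\theta(h,a)\leftarrow\theta(h,a)+\eta\,\mathbf 1\{a\in S\}\big(q_t(h,a)-v_t(h)\big).\tag{3}$$

Up to a common shift of the logits, this is the completed-value update (12) of Yassin & Wen. The constant $\eta>0$ absorbs their step size, the slope of their linear map $\sigma$, and the range of the scores. The step size is arbitrary, as are the initial logits unless stated otherwise.

**Update Schedules.** In each round a *schedule* selects histories to update, each at most once. A selection may depend on everything observed before that history's noise is drawn. Let $N_t(h)$ count the updates of $h$ before round $t$.

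- A schedule is *fair* if $N_t(h)\to\infty$ almost surely for every $h$.
- It is *covering* if $\liminf_t N_t(h)/t>0$ almost surely for every $h$.
- *Self-play* runs one episode from the root per round and updates the histories it visits. It is *exploring* if, for some fixed $\beta>0$, every candidate is played with conditional probability at least $\beta$.

For example, self-play is exploring if it replaces the search's recommendation by a uniformly random candidate with a fixed probability. For $m=1$, ordinary self-play is already exploring.

## 3. Sharp Convergence of Risk-Sensitive Policy Improvement

We begin with the visitation hypothesis. Yassin & Wen formalize it as a positive probability of reaching each history under each iterate, which softmax self-play always satisfies. With two candidates, this is too weak.

> **Proposition 3.1.** *Let $m=2$, $\eta>0$ and $\delta\in(0,1)$. There is a deterministic two-action tree with $k^*=1$ and optimal root value $1$ on which self-play from uniform logits has root value converging to $\delta$ with probability at least $1-\delta$. This holds whether actions follow $\pi_t$ or the Gumbel root rule $\arg\max_{a\in S}[g(a)+\theta(a)+\sigma(q(a))]$.*

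See App. C.1 for a proof. The policy abandons a branch before the decisions inside it have been learned. The abandoned action nevertheless remains a candidate, and exploring self-play takes advantage of this.

**The Exact Rate.** For decisive $h$, define

$$\kappa(h)=\min\left\{\min_a\Delta(h,a),\ \frac{(m_h-k_h)_+}{\sum_a1/\Delta(h,a)}\right\},\tag{4}$$

where $a$ ranges over suboptimal actions. Let $\mathcal D(h)$ be the set of decisive histories reachable from $h$ by zero or more optimal actions. If $\mathcal D(h)$ is empty, then $e_t(h)=0$ for all $t$.

> **Theorem 3.1** (Sharp global convergence).
>
> *(i) Let $m>k^*$, and use a covering schedule or exploring self-play. Almost surely, $\liminf_tN_t(h)/t>0$ for every $h$, and whenever $\mathcal D(h)\ne\emptyset$,*
> $$v^*(h)-v_t(h)=\exp\Big(-\eta\min_{h'\in\mathcal D(h)}\kappa(h')N_t(h')+o(t)\Big).\tag{5}$$
> *In particular, every value converges to its optimum exponentially fast.*
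>
> *(ii) Let $m\le k^*$. Under every schedule, $\max_he_t(h)=e^{-o(t)}$ almost surely.*

The proof is in App. D. To interpret (4), note that the optimal actions come to occupy $k_h$ candidate slots. The other actions compete for the remaining slots, and each loses about $\eta\Delta(h,a)$ in logit when chosen. They take turns so as to fall at a common speed, except that no action can be chosen twice in one update.

When optimal actions are unique, two candidates thus give exponential convergence and one does not. With one optimal action and a common gap $\Delta$, we get $\kappa(h)=\Delta(m_h-1)/(K_h-1)$. In general, the exponent of evaluating all actions is already attained once $m\ge k_h+\min_a\Delta(h,a)\sum_a1/\Delta(h,a)$.

**Weaker Schedules.** If ties are limited, convergence needs no lower bound on update frequencies.

> **Theorem 3.2.** *Use a fair schedule or exploring self-play. Suppose that $m=1$, or that at each history at most $m$ actions share any one value of $q^*$. Almost surely, $N_t(h)\to\infty$ and $v_t(h)\to v^*(h)$ for every $h$, and (5) holds.*

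Taking $m=1$ gives the conclusion of the *RiskZero* theorem for the sampled update, under ordinary self-play and with arbitrary ties. For $m=2$, the restriction on ties cannot be relaxed.

> **Proposition 3.2.** *Let $m=2$ and $\eta>0$. There are a deterministic tree of depth two with $k^*=1$ and three tied suboptimal actions, an initialization, and a fair schedule, such that $\lim_te_t(\mathrm{root})\ge1/2$ with probability at least $1/2$.*

The same example shows that "covering" cannot be replaced by "fair" in Thm. 3.1. The proofs are in Apps. D and C.2.

**Finite Time.** Under synchronous updates we can bound the $o(t)$ term explicitly.

> **Theorem 3.3.** *Start from zero logits and update every history in every round. Suppose that at each decisive history fewer than $m$ actions share any one value of $q^*$, and let $\kappa=\min_h\kappa(h)$. For each $t\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
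> $$\max_he_t(h)\le\exp\Big(-\eta\kappa t+(33K/\Delta_0)^HR\Big),\qquad R=\eta+\sqrt{\eta t}+\log\frac{4K^2|\mathcal H|t}{\Delta_0\delta}.\tag{6}$$
> *If one candidate slot instead cycles through $\mathcal A_h$, then (6) holds surely, for every $m\ge1$ and arbitrary ties, with $\Delta_0/K$ in place of $\kappa$.*

App. E gives the proof. By Thm. 3.1, the coefficient $\eta\kappa$ is the best possible for Gumbel sampling.

## 4. From Expected Risk to True Risk

**Deterministic Dynamics.** Let $\psi^*$ be the best true risk among the policies of *RiskZero*, which observe states and actions but not realized rewards. The *greedy policy* plays an action of largest logit.

> **Corollary 4.1.** *In the RiskZero setting, under the hypotheses of Thm. 3.1(i) or Thm. 3.2, the greedy policy almost surely attains $\psi^*$ in all sufficiently late rounds. If the optimal trajectory is unique, then the root error $e_t$ satisfies*
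> $$e_t\le\psi^*-\psi[Z^{\pi_t}]\le g_\psi\big(\min\{1,e_t/\Delta_0\}\big).$$

The CVaR, Wang and POW distortions all satisfy $g_\psi(u)=u^{1-o(1)}$ as $u\to0$. For them, given a unique optimal trajectory, the true-risk error of the softmax policy obeys (5) as well.

**Stochastic Dynamics.** Now take any finite-horizon MDP with finite state and action sets and finitely supported rewards. Let histories record realized rewards too. Expected risk is no longer a valid surrogate here. We instead make a dual variable the first move, following Bäuerle & Glauner (2021) and Kim et al. (2024).

Let $z_1<\dots<z_n$ be the possible returns. Let $\mathcal P$ be a finite subset of $[0,1]$ containing $0$, $1$ and every probability $\mathbb P(Z^\pi\le z_i)$ arising from a deterministic policy. Let $\mathcal L$ consist of the affine functions that interpolate $g_\psi$ at two consecutive points of $\mathcal P$. The *lifted tree* first chooses $\ell\in\mathcal L^{n-1}$, then runs the MDP, and scores a realized return $z$ by

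$$u_\ell(z)=z_n-\sum_{i<n}(z_{i+1}-z_i)\,\ell_i(\mathbf 1\{z\le z_i\}).$$

One increasing affine map rescales all scores into $[0,1]$.

> **Corollary 4.2.** *Run (3) on the lifted tree under the hypotheses of Thm. 3.1(i) or Thm. 3.2. Almost surely, in all sufficiently late rounds, the greedy policy maximizes $\psi[Z^\pi]$ over all randomized history-dependent policies.*

Both corollaries are proved in App. C.3. The choices $m=1$ and $m\ge K$ meet the conditions on ties in every tree.

## 5. Related Work

***Policy gradient*** with a softmax policy converges globally (Agarwal et al., 2021) at rate $\Theta(1/t)$ (Mei et al., 2020). Laroche & Tachet des Combes (2021) show that infinite update weight at every state suffices, and Prop. 3.2 shows that the analogue fails for Gumbel sampling. With one sampled action, Mei et al. (2022) obtain an $O(1/t)$ rate using importance weights and a full-support initial distribution. Robertson et al. (2025) prove convergence of REINFORCE at any step size by establishing infinite exploration and inducting backward, an outline that our Thm. 3.2 follows. The premature commitment in Prop. 3.1 is familiar from Chung et al. (2021).

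***Natural policy gradient*** is the synchronous case $m\ge K$ of (3). Its geometric convergence and exact asymptotic rate are known (Khodadadian et al., 2021; Li et al., 2025). Oren et al. (2026) prove convergence of a related all-action operator under vanishing noise. Su et al. (2023) update selected coordinates, including cyclically, with policy-dependent step sizes. For $1<m<K$, the guarantee we know for (3) is the one-step improvement of Danihelka et al. (2022). To our knowledge, convergence in this range, the exponent (4) and the threshold $m>k^*$ are new.

***Risk-sensitive RL*** has long used dual variables to turn static risk into an expectation (Rockafellar & Uryasev, 2000; Bäuerle & Glauner, 2021). Kim et al. (2024) learn a softmax distribution over discretized dual variables. Cor. 4.2 combines that idea with our convergence theorems.

## 6. Conclusion

The number of candidates determines how *RiskZero* converges. One candidate beyond the optimal actions gives exponential convergence, with the exponent in (5). The same speed can make ordinary self-play commit too early, which exploring among the candidates prevents.

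**Limitations and Future Work.** We do not treat estimation error or function approximation. When $2\le m\le k^*$ and more than $m$ actions tie, we leave open whether the unmodified update converges under covering schedules or exploring self-play. The cyclic variant in Thm. 3.3 does converge on such trees. We do not claim that the dependence on $H$ in (6) is optimal. The lifted tree can be very large, so Cor. 4.2 gives no guarantee of computational efficiency.

## Outline of Appendix

App. A states the standard facts we use, and App. B develops supporting lemmas. App. C proves the propositions and corollaries. App. D proves Thms. 3.1 and 3.2, and App. E proves Thm. 3.3.

## A. Additional Background

**Fact A.1** (Gumbel sampling). Say that $b$ *outranks* $a$ if $\theta(b)+g(b)>\theta(a)+g(a)$. This has probability $\pi(b)/(\pi(a)+\pi(b))$. In particular, $\mathbb P(g(b)-g(a)>x)\le e^{-x}$. The top-ranked action has law $\pi$, so $\mathbb P(a\in S)\ge\pi(a)$. An i.i.d. Gumbel sequence satisfies $g_n=o(n)$ almost surely.

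**Fact A.2** (Conditional Borel–Cantelli; Freedman, 1973). Let $X_n\in[0,1]$ be $\mathcal F_{n+1}$-measurable. Almost surely, $\sum X_n$ and $\sum\mathbb E[X_n\mid\mathcal F_n]$ converge or diverge together. When they diverge, the ratio of their partial sums tends to one.

**Fact A.3** (Durrett, 2019, Thm. 4.3.1). A martingale with bounded increments tends to $+\infty$ with probability zero.

**Fact A.4** (Chow–Rashevskii; see Montgomery, 2002). Let $X,Y,F$ be smooth vector fields on a connected open set $\Omega\subset\mathbb R^3$. Suppose that $X,Y$ span $F^\perp$ and $F\cdot\operatorname{curl}F\ne0$ throughout $\Omega$. Then $X,Y,[X,Y]$ span $\mathbb R^3$, and any two points of $\Omega$ are joined by finitely many flow segments of $\pm X,\pm Y$.

## B. Supporting Lemmas

Let $p_t(h)$ be the probability that $\pi_t$ gives to suboptimal actions at $h$. By (1),

$$e_t(h)=\sum_a\pi_t(a\mid h)\Big[\Delta(h,a)+\sum_{h'}P(h'\mid h,a)e_t(h')\Big]\le p_t(h)+\max_{h'\text{ child of }h}e_t(h').\tag{7}$$

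When one history is fixed, we drop it from the notation, write $\Delta_a$ for its gaps, and index its updates by $n=0,1,\dots$. Update $n$ uses logits $\theta_n$, policy $\pi_n$, values $q_n,v_n$ and candidates $S_n$. Put

$$A_n=q_n-v_n,\qquad W_n=\sum_ae^{\theta_n(a)},\qquad c_n(a)=|\{s<n:a\in S_s\}|.$$

Note that $|A_n|\le1$ and $\sum_a\pi_n(a)A_n(a)=0$. Asymptotic notation in Apps. B and D is pathwise, so its constants may be random.

The first part of the next lemma is the known improvement property (Danihelka et al., 2022; Yassin & Wen, Lem. D.4). The second part uses it to control the normalizer.

> **Lemma B.1.** *For arbitrary candidate sets, all values are nondecreasing. The gains $G_n=\sum_a\pi_{n+1}(a)A_n(a)$ are nonnegative and sum to at most $1$. Moreover,*
> $$|\log W_n-\log W_0|\le\eta+\sqrt{\eta n}.$$

*Proof.* Let $x=\theta_{n+1}-\theta_n$ and $w=W_{n+1}/W_n$, so that $\pi_{n+1}e^{-x}=\pi_n/w$. Then $\sum_a\pi_{n+1}(a)e^{-x(a)}A_n(a)=0$, which gives
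$$\eta G_n=\sum_a\pi_{n+1}(a)\phi(x(a)),\qquad\phi(x)=x(1-e^{-x})\ge0.$$
By induction from the leaves, a round does not decrease $q(h,\cdot)$, and so it raises $v(h)$ by at least the gain of any update at $h$. This proves the first two claims.

Since $1/w=\sum_a\pi_{n+1}(a)e^{-x(a)}$, Jensen's inequality and $\log u\le u-1$ give

$$\log w\le\sum_a\pi_{n+1}(a)x(a),\qquad-\log w\le\sum_a\pi_{n+1}(a)\big(e^{-x(a)}-1\big).\tag{8}$$

For real $x$, put $y=\max\{x,e^{-x}-1\}\ge0$. Then $\phi(x)$ equals $y(1-e^{-y})$ or $y\log(1+y)$, and both are at least $y^2/(1+y)$. Hence $y\le\phi(x)+\sqrt{\phi(x)}$. By (8) and Jensen's inequality, $|\log w|\le\eta G_n+\sqrt{\eta G_n}$. Summing and applying Cauchy–Schwarz completes the proof. □

We next identify how often each action is a candidate. If $m_h\le k_h$, set $\lambda=0$, and let $f_a=m_h/k_h$ on optimal actions and $f_a=0$ otherwise. If $m_h>k_h$, let $\lambda>0$ be the smallest solution of
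$$\sum_{a:\Delta_a>0}\min\{1,\lambda/\Delta_a\}=m_h-k_h,$$
and let $f_a=1$ on optimal actions and $f_a=\min\{1,\lambda/\Delta_a\}$ otherwise.

In both cases $\sum_af_a=m_h$ and $\Delta_af_a=\min\{\Delta_a,\lambda\}$. The displayed sum is nondecreasing in $\lambda$ and is linear up to the smallest positive gap. Hence, for decisive $h$,

$$\min_{a:\Delta_a>0}\min\{\Delta_a,\lambda\}=\kappa(h).\tag{9}$$

> **Lemma B.2.** *Almost surely, if $h$ is updated infinitely often and $A_n(a)\to-\Delta_a$ for all $a$, then*
> $$\log\pi_n(a)=-\eta\min\{\Delta_a,\lambda\}\,n+o(n)\quad\text{for all }a.$$
> *If also $m_h>k_h$, then $c_n(a)/n\to f_a>0$ for all $a$.*

*Proof.* We use a quadratic potential, as in max-weight scheduling (Tassiulas & Ephremides, 1992). Put $d_n(a)=\mathbf 1\{a\in S_n\}-f_a$, so that $\sum_ad_n(a)=0$.

Among vectors in $[0,1]^{K_h}$ with sum $m_h$, the indicator of $S_n$ has the largest inner product with $\theta_n+g_n$. Thus $\langle\theta_n+g_n,d_n\rangle\ge0$. By hypothesis $\theta_n(a)=-\eta\Delta_ac_n(a)+o(n)$, and $g_n=o(n)$, so
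$$\sum_a\Delta_ac_n(a)d_n(a)\le o(n).$$
We also have
$$\sum_a\Delta_af_ad_n(a)=\sum_a\big(\min\{\Delta_a,\lambda\}-\lambda\big)d_n(a)\ge0,$$
because $\Delta_a<\lambda$ implies $f_a=1$ and hence $d_n(a)\le0$.

The potential $V_n=\sum_a\Delta_a(c_n(a)-nf_a)^2$ therefore satisfies
$$V_{n+1}-V_n\le K+2\sum_a\Delta_a\big(c_n(a)-nf_a\big)d_n(a)\le o(n).$$
So $V_n=o(n^2)$, and $c_n(a)/n\to f_a$ for suboptimal $a$. It follows that $\theta_n(a)=-\eta\Delta_af_an+o(n)$ for all $a$, while $\log W_n=o(n)$ by Lem. B.1. This proves the first claim.

If $m_h>k_h$, the frequencies of the $k_h$ optimal actions have a sum tending to $k_h$, so each tends to $1$. □

> **Lemma B.3.** *Almost surely, if $N_t(h)\to\infty$ and $e_t(h)\to0$ for every $h$, then (5) holds.*

*Proof.* Lem. B.2 applies at every history. Unrolling (7) writes $e_t(h)$ as the finite sum of the terms
$$\mathbb P^{\pi_t}(h\text{ reaches }h')\,\pi_t(a\mid h')\,\Delta(h',a).$$
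For $h'\in\mathcal D(h)$, the first factor is $e^{-o(t)}$, since the path uses only optimal actions. By (9), the terms at $h'$ then sum to $\exp(-\eta\kappa(h')N_t(h')+o(t))$.

The path of any other nonzero term takes a suboptimal action at some member of $\mathcal D(h)$. The term is at most the probability of that action, so it cannot change the exponent. □

## C. Short Proofs

### C.1. Proof of Prop. 3.1

At the root, *stop* ends with score $\delta$ and *go* enters a chain of $d$ histories. At each of these, one action advances and the other ends with score $0$. Completing the chain scores $1$. These scores can be realized by deterministic rewards, so the example applies to every $\psi$. Choose $N$ and then $d$ so that
$$\sum_{t\ge N}e^{-\eta\delta t/2}\le\delta,\qquad(1+e^{-\eta N})^{-d}\le\delta/2.$$

Both actions are always candidates. An update therefore changes their logit difference by $\eta$ times their value difference. While *go* has been played at most $N$ times, each logit difference in the chain is at most $\eta N$, and so $q_t(\mathrm{go})\le\delta/2$. During this period $\pi_t(\mathrm{go})\le e^{-\eta\delta t/2}$. The Gumbel root rule chooses *go* with no greater probability, since *go* has the lower value.

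Thus $t$ is the first round at or after $N$ in which *go* is played with probability at most $e^{-\eta\delta t/2}$. With probability at least $1-\delta$ there is no such round, and then the root value tends to $\delta$. □

### C.2. Proof of Prop. 3.2

We drive three tied logits around a loop that raises all of them, which starves the optimal action.

**A loop for the mean dynamics.** For three actions with logits $\theta\in\mathbb R^3$, action $a$ is a candidate with probability $\pi_as_a$, where $s_a=1+\sum_{b\ne a}\pi_b/(1-\pi_b)$. For $E\subset\{1,2,3\}$, define
$$X_E(\theta)_a=\pi_as_a\big(\mathbf 1\{a\in E\}-\pi(E)\big).$$
These fields are smooth, bounded and invariant under shifts along $\mathbf 1=(1,1,1)$, and $X_{E^c}=-X_E$. The fields $X_{\{1\}},X_{\{2\}}$ span the plane orthogonal to $F=(1/s_1,1/s_2,1/s_3)$.

At $\theta^\circ=(0,\log2,\log3)$ we have $s=(\frac52,\frac{11}5,\frac{17}{10})$ and
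$$\partial_2s_1=-\tfrac16,\quad\partial_3s_1=\tfrac58,\quad\partial_1s_2=-\tfrac2{15},\quad\partial_3s_2=\tfrac{22}{25},\quad\partial_1s_3=\tfrac3{40},\quad\partial_2s_3=\tfrac{21}{50}.$$
These give $F\cdot\operatorname{curl}F=-0.0185\ldots\ne0$. Fact A.4 therefore applies on a neighborhood of $B+\mathbb R\mathbf 1$, for a small closed ball $B$ of radius $2\rho$ about $\theta^\circ$.

Every point of $B$ can thus be steered to $\theta^\circ+\mathbf 1$ by a *plan*, meaning a finite list of legs, each following some $X_E$ for some duration. By continuity and compactness, finitely many plans suffice to bring every point of $B$ within $\rho$ of $\theta^\circ+\mathbf 1$. Pad them with empty legs so that each has exactly $M$ legs.

**The tree and the schedule.** Choose $0<d\le1/2$ with $\eta dM\le1/2$. Root action $0$ scores $1$. Root action $i\in\{1,2,3\}$ leads to a history $h_i$ whose two actions score $0$ and $d$. From zero logits, $h_i$ has value $d/(1+e^{-\eta dN})$ after $N$ updates. Its next update adds $b_N=\Theta(e^{-\eta dN})$ to this value.

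Give root actions $1,2,3$ the logits $\theta^\circ$ and action $0$ the logit $-L$. Update each $h_i$ a total of $N_0$ times. Stage $j=0,1,\dots$ starts with $\theta\in B+j\mathbf 1$ and executes a plan for $\theta-j\mathbf 1$. A leg with set $E$ and duration $\tau$, begun when each child has had $N$ updates, consists of three steps:

1. Update $h_i$ once for each $i\in E$.
2. Update the root $\lceil\tau/(\eta b_N)\rceil$ times.
3. Update each remaining $h_i$ once.

The stage *fails* if action $0$ becomes a candidate or if $\theta$ ends outside $B+(j+1)\mathbf 1$. After a failure, we update all histories in every round. This schedule is fair.

**Probability of failure.** First bar action $0$ from being a candidate. In step 2 the increment of $\theta$ is then
$$\eta b_N\big(X_E(\theta)+\zeta\big)+O(\pi(0)),$$
where $\zeta$ is a bounded martingale difference. The first terms have total size $O(1)$ over a stage.

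While $\theta$ is within $O(1)$ of $j\mathbf 1$, we have $\pi(0)=O(e^{-L-j})$. For fixed $N_0$, stage $j$ has $O(e^{j/2})$ root updates, so the last terms total $O(e^{-L-j/2})$. For large $L$, the logits therefore do remain within $O(1)$ of $j\mathbf 1$.

The martingale terms have total variance $O(b_{N_0+Mj})$, and the Euler discretization error has the same order. Take $N_0$ large and then $L$ large. Doob's maximal inequality and Grönwall's inequality show that the stage ends within $\rho$ of the plan's endpoint, except with probability $O(b_{N_0+Mj})$. These probabilities sum to at most $1/4$.

The barred process agrees with the real one until action $0$ is drawn. By Fact A.1, the chance of this before any other failure is $\sum_jO(e^{-L-j/2})$, which is at most $1/4$ for large $L$. So with probability at least $1/2$ no stage fails. In that event $\pi(0)\to0$ and the root value tends to $d\le1/2$. □

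### C.3. Proofs of Cors. 4.1 and 4.2

By (7), $p_t(h)\le e_t(h)/\Delta_0\to0$. Once $p_t(h)<1/K$ for every $h$, the greedy policy uses only optimal actions of the tree.

*Deterministic dynamics.* Mixture convexity gives $\psi[Z^\pi]\le v^\pi$ at the root, with equality for deterministic $\pi$. Hence $\psi^*=v^*$, which proves the claim about the greedy policy and the lower bound.

Suppose $\tau^*$ is the unique optimal trajectory. Every other trajectory scores at most $v^*-\Delta_0$, so $\pi_t$ leaves $\tau^*$ with probability $p\le e_t/\Delta_0$. Then $F_{Z^{\pi_t}}\le F_{Z(\tau^*)}+p$. Since $g_\psi$ is nondecreasing and subadditive, (2) gives $\psi[Z^{\pi_t}]\ge\psi^*-g_\psi(p)$.

*Stochastic dynamics.* Concavity gives $g_\psi=\min_{l\in\mathcal L}l$ on $\mathcal P$. For deterministic $\pi$, it follows that
$$\psi[Z^\pi]=z_n-\sum_{i<n}(z_{i+1}-z_i)\,g_\psi\big(\mathbb P(Z^\pi\le z_i)\big)=\max_\ell\mathbb E\,u_\ell(Z^\pi).$$
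If $(\ell,\pi)$ is a deterministic optimal policy of the lifted tree, then $\pi$ therefore maximizes $\psi$ among deterministic policies. The return law of any randomized policy is a mixture of those of deterministic policies. By mixture convexity it does no better. □

## D. Proofs of Theorems 3.1 and 3.2

**Proof Sketch.** A good action can be neglected only if the normalizer grows so quickly that $\sum_n1/W_n<\infty$. We rule this out under each of three conditions. An induction from the leaves verifies one of the conditions at every history, and Lem. B.3 then supplies the rate.

**Assumptions and Notation.** Fix $h$, and let $\mathcal F_n$ contain everything observed before its $n$-th noise draw. If $h$ is updated only finitely often, we append dummy updates with fresh noise and $A_n=0$, so that the facts of App. A apply. We draw conclusions only when there are infinitely many real updates.

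By Lem. B.1, $q_n\uparrow q_\infty$ and $v_n\uparrow v_\infty$. As in Agarwal et al. (2021), we split the actions into $I_+,I_0,I_-$ according to the sign of $q_\infty(a)-v_\infty$. Let $J$ be the set of actions that are candidates infinitely often, and put $\epsilon_n(a)=q^*(a)-q_n(a)$. These sets are random. We apply Fact A.2 to all of the finitely many fixed sets of actions at once, and then argue pathwise.

> **Lemma D.1** (No starvation). *Almost surely, if $h$ is updated infinitely often and one of the following holds, then $J=\mathcal A_h$ and $I_+=\emptyset$:*
>
> *(a) $m=1$;*
>
> *(b) $|I_0\cap J|\le m$;*
>
> *(c) $\sum_{n:a\in S_n}\epsilon_n(a)<\infty$ for every $a$.*

*Proof.* Suppose some action $a$ lies in $I_+\cup J^c$. Its logit is eventually nondecreasing, so it is bounded below. The variables
$$X_n=\mathbf 1\{a\in S_n\}\min\{1,e^{-\theta_n(a)}\}$$
are summable, because the nonzero terms are either finite in number or eventually decrease geometrically. By Fact A.1, $\mathbb E[X_n\mid\mathcal F_n]\ge\min\{e^{\theta_n(a)},1\}/W_n$. Fact A.2 then gives $\sum_n1/W_n<\infty$.

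The logits in $B=I_-\cup J^c$ are bounded above. Hence

$$W_n\to\infty,\qquad\sum_n\pi_n(B)<\infty.\tag{10}$$

We derive a contradiction in each case.

*(a)* For any $b$, the conditional probability that $S_n=\{b\}$ and $\theta_n(b)\le0$ is at most $1/W_n$. This event therefore occurs finitely often. As increments are bounded by $\eta$, every logit is bounded below. Since $W_n\to\infty$, we get $\sum_b\theta_n(b)\to\infty$. But this sum is a martingale with bounded increments, because $\sum_b\pi_n(b)A_n(b)=0$. This contradicts Fact A.3.

*(b)* Put $C=I_0\cap J$ and $D=I_+\cap J$, so that $B,C,D$ partition the actions. By (8),
$$\log\frac{W_{n+1}}{W_n}\le\eta G_n-\eta\sum_{b\notin S_n}\pi_{n+1}(b)A_n(b).$$
For $b\notin S_n$ we have $\pi_{n+1}(b)\le e^\eta\pi_n(b)$. Advantages are eventually positive on $D$ and tend to zero on $C$. Using $\sum G_n\le1$ and (10), we obtain

$$\log W_n\le O(1)+o\Big(\sum_{s<n}\pi_s(C\setminus S_s)\Big).\tag{11}$$

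For a fixed set $C$ of size at most $m$, an action of $C$ can miss $S_s$ only if some action outside $C$ outranks it. Fact A.1 gives $\mathbb E[\pi_s(C\setminus S_s)\mid\mathcal F_s]\le m\,\pi_s(C^c)$. By (10) and two applications of Fact A.2,
$$\sum_{s<n}\pi_s(C\setminus S_s)=O\Big(1+\sum_{s<n}\pi_s(D)\Big)=O\Big(1+\sum_{b\in D}c_n(b)\Big).$$
Each late candidacy raises the logit of $b\in D$ by at least a positive constant, and $\theta_n(b)\le\log W_n$. The right side is therefore $O(\log W_n)$. Now (11) reads $\log W_n\le O(1)+o(\log W_n)$, contradicting (10).

*(c)* Facts A.1 and A.2 give $\sum_n\pi_n(b)\epsilon_n(b)<\infty$ for every $b$. Since $v_\infty\le q^*(b)$ for $b\notin I_-$,
$$0\le v_\infty-v_n\le\pi_n(I_-)+\sum_b\pi_n(b)\epsilon_n(b),$$
and the right side is summable. For $b\notin I_+$ we have $A_n(b)\le v_\infty-v_n$, so the logit of $b$ is bounded above. By (10), $\pi_n(I_+)\to1$. This contradicts $\sum_b\pi_n(b)A_n(b)=0$. □

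> **Lemma D.2.** *Use a covering schedule or exploring self-play. Almost surely, if $h$ is updated infinitely often, $a\in J$, and the history $h'$ is a child of $(h,a)$, then $h'$ is updated $\Omega(c_n(a))$ times before the round of the $n$-th update of $h$.*

*Proof.* For a covering schedule this is immediate, since at least $c_n(a)$ rounds have passed. In exploring self-play, each candidacy of $a$ leads to $h'$ with conditional probability at least $\beta P(h'\mid h,a)$, and Fact A.2 applies. □

**Proof of Theorem 3.2.** We show by induction from the leaves that, almost surely, if $h$ is updated infinitely often, then so is every history below it, and $e_t(h)\to0$.

For $a\in J$, the non-leaf children of $(h,a)$ are updated infinitely often, by fairness or Lem. D.2. By induction, $q_\infty(a)=q^*(a)$. The actions of $I_0\cap J$ thus share one value of $q^*$, so (a) or (b) of Lem. D.1 holds. That lemma gives $J=\mathcal A_h$ and $I_+=\emptyset$, whence $q_\infty=q^*$ and $v_\infty=v^*$.

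This completes the induction. The root is updated infinitely often, and Lem. B.3 gives (5). □

**Proof of Theorem 3.1(i).** We show by induction from the leaves that, almost surely, if $N_t(h)\to\infty$ then

$$e_t(h)\le e^{-\Omega(N_t(h))}\quad\text{and}\quad N_t(h')=\Omega(N_t(h))\text{ for every history }h'\text{ below }h.\tag{12}$$

For $a\in J$, Lem. D.2 and the induction hypothesis give $\epsilon_n(a)\le e^{-\Omega(c_n(a))}$, which is summable over the candidacies of $a$. For $a\notin J$ that sum has finitely many terms. So condition (c) of Lem. D.1 holds. Therefore $J=\mathcal A_h$, $q_\infty=q^*$ and $v_\infty=v^*$, and hence $A_n(a)\to-\Delta_a$.

If $h$ is decisive, then $m_h>k_h$. Lem. B.2 shows that $p_t(h)\le e^{-\Omega(N_t(h))}$ and that $c_n(a)=\Omega(n)$ for every $a$.

If $h$ is not decisive, then $p_t(h)=0$ and
$$A_n(a)=\sum_b\pi_n(b)\epsilon_n(b)-\epsilon_n(a).$$
The first term is summable over all $n$, by (c) and Facts A.1 and A.2. The second is summable over the candidacies of $a$. So all logits converge and $\inf_n\pi_n(a)>0$. Fact A.2 again gives $c_n(a)=\Omega(n)$.

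In both cases, Lem. D.2 shows that every non-leaf child is updated $\Omega(N_t(h))$ times. The induction hypothesis and (7) now give (12).

Finally, the root is updated $\Omega(t)$ times, so every history is. All errors therefore vanish, and Lem. B.3 gives (5). Since $m>k^*$, every $\kappa(h')$ is positive. □

**Proof of Theorem 3.1(ii).** Errors are nonincreasing and at most $1$, so the claim holds if some error fails to vanish. Otherwise, take a decisive $h$ with $k_h\ge m$. It is updated infinitely often, since its error vanishes. Lem. B.2 applies with $\lambda=0$ and gives $e_t(h)\ge\Delta_0p_t(h)=e^{-o(t)}$. □

## E. Proof of Theorem 3.3

Updates are synchronous, so local and global time coincide. Put $Q=K/\Delta_0\ge2$, and note that $1/Q\le\kappa\le1$. The quantity $R$ is at least each of $\eta$, $\log K$ and $\log(4Ht/\Delta_0)$. By Lem. B.1, for $n\le t$,
$$\theta_n(a)\le\log W_n\le R,\qquad\log W_n\ge-R.$$
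By Fact A.1 and a union bound, the following holds with probability at least $1-\delta$, at all histories and in all rounds $n<t$:

$$b\text{ outranks }a\quad\Longrightarrow\quad\theta_n(b)\ge\theta_n(a)-R.\tag{13}$$

We work on this event and use one counting bound repeatedly. Suppose that, during an interval of rounds, each candidacy lowers an action's logit by at least $d\in(0,\eta]$. For $y\le R$, the number of its candidacies in that interval with logit at least $y$ is at most

$$(R-y)/d+1\le(2R-y)/d.\tag{14}$$

> **Lemma E.1** (Escape). *Let $h$ be decisive, and suppose its children have error at most $\Delta_0/4$ from round $s$ on. If $11Q(s+R/\eta)<n\le t$, then $e_n(h)\le\Delta_0/2$.*

*Proof.* Suppose $e_n(h)>\Delta_0/2$. In a round $u\in[s,n)$, call $a$ *rising* if $q^*(a)-v_u>\Delta_0/2$, *falling* if $q^*(a)-v_u\le-\Delta_0/2$, and *neutral* otherwise. Rising actions have $A_u\ge\Delta_0/4$, and falling actions have $A_u\le-\Delta_0/2$. Neutral actions share one value of $q^*$, so there are fewer than $m$ of them.

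Since $v_u$ is nondecreasing, an action's rising rounds come first and its falling rounds come last. An optimal action $a^*$ is rising throughout. All logits are at least $-\eta s$ in round $s$, so $\theta_u(a^*)\ge-\eta s$. For the same reason, each action is a rising candidate at most $4(s+R/\eta)/\Delta_0$ times.

In a round with no rising candidate, $a^*$ is excluded, so there are exactly $m$ candidates and one of them is falling. By (13), its logit is at least $-\eta s-R$. By (14), each action fills this role at most $2(s+3R/\eta)/\Delta_0$ times. Altogether $n-s\le10Q(s+R/\eta)$, a contradiction. □

> **Lemma E.2** (Descent). *Let $h$ be decisive and $e_s(h)\le(1-\rho)\Delta_0$ with $\rho\in(0,1)$. Then $p_n(h)\le\exp(7R-\eta\rho\kappa(n-s))$ for $s\le n\le t$.*

*Proof.* From round $s$ on, every suboptimal action $a$ has advantage at most $-\rho\Delta_a$, so its logit is nonincreasing. Fix a suboptimal $b$. Let $u$ be the last round in $[s,n)$ in which $b$ is not a candidate, or $u=s$ if there is none. We claim that

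$$\theta_u(b)\le4R-\eta\rho\kappa(u-s).\tag{15}$$

This is immediate if $u=s$. Otherwise, put $j=m_h-k_h\ge1$. In round $u$, some set $T$ of $j$ suboptimal actions outranks $b$. By (13) and monotonicity, their logits are at least $\theta_u(b)-R$ throughout $[s,u]$.

In each of these rounds, the $j$ best-ranked suboptimal actions are candidates. Each belongs to $T$ or outranks a member of $T$, so its logit is at least $\theta_u(b)-2R$. By (14),
$$j(u-s)\le\frac{4R-\theta_u(b)}{\eta\rho}\sum_{a:\Delta_a>0}\frac1{\Delta_a}.$$
Together with (4), this proves (15).

Action $b$ is a candidate in every round strictly between $u$ and $n$, and $\Delta_b\ge\kappa$. Hence $\theta_n(b)\le5R-\eta\rho\kappa(n-s)$. Exponentiating, dividing by $W_n\ge e^{-R}$ and summing over at most $K\le e^R$ actions gives the lemma. □

**Proof of Theorem 3.3.** Set $T_0=0$ and $T_j=\lceil28Q(T_{j-1}+R/\eta)\rceil$. Since $R/\eta\ge1$ and $Q\ge2$,
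$$T_j+R/\eta\le(29Q)^jR/\eta.$$
We claim that every history of height at most $j$ has $p_n(h)\le e^{-R}$ for $T_j\le n\le t$. By (7), the claim implies $e_n(h)\le He^{-R}\le\Delta_0/(4t)$ for these histories.

Assume the claim for $j-1$, and suppose $T_j\le t$, as otherwise there is nothing to prove. At a decisive history of height $j$, Lem. E.1 brings the error to at most $\Delta_0/2$ by round $12Q(T_{j-1}+R/\eta)$. Lem. E.2 with $\rho=1/2$ gives $p_n(h)\le e^{-R}$ once a further $16R/(\eta\kappa)\le16QR/\eta$ rounds have passed. Other histories have $p_n(h)=0$. This proves the claim.

If $T_H>t$, the right side of (6) is at least $1$. Otherwise, apply Lem. E.2 with $s=T_H$ and $\rho=1-1/(4t)$. By (7),
$$\max_he_t(h)\le H\exp\big(7R+\eta-\eta\kappa(t-T_H)\big)\le\exp\big(9R+\eta T_H-\eta\kappa t\big).$$
Since $9R+\eta T_H\le(8+(29Q)^H)R\le(33Q)^HR$, this is (6).

For the cyclic variant, Lem. B.1 still applies, and every action is a candidate at least $(n-s)/K-1$ times in $[s,n)$. In Lem. E.1, the bound on the rising candidacies of $a^*$ alone gives $n-s\le5Q(s+R/\eta)$. In Lem. E.2, we directly obtain $\theta_n(b)\le2R-\eta\rho(n-s)/Q$. Both lemmas thus hold with $1/Q$ in place of $\kappa$, without (13) or any condition on ties, and the rest of the proof is unchanged. □
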